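\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,enumerate}
\usepackage[textwidth=5.9in,textheight=8.4in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{condition}[theorem]{Condition}
\numberwithin{equation}{section}
\def\a{\alpha}
\def\e{\epsilon}
\def\bc{\bar{c}}
\def\E{\mathbb{E}}
\def\PR{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\N{\mathbb{N}}
\def\X{\mathbb{X}}
\def\I{\mathbb{I}}
\def\F{\mathcal{F}}
\title{Structure of Optimal Inventory Policies for all Discount Factors: Bounds on the Number of Order-Up-To Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\textit{This paper studies periodic-review inventory problems with backorders in which discounted fixed ordering costs may grow over time. For i.i.d.\ demand and convex holding/backordering costs, Feinberg and Liang stated that, whatever the discount factor $\a$, either an $(s,S)$ rule or not ordering is optimal at each step of a finite-horizon problem. We show that this holds only for $\a\le 1$: if $\a>1$ and inventory is real-valued, then for every choice of costs it fails for some demand distribution and horizon. We prove a structure theorem that is valid for all $\a\ge0$. If $\a>1$, then $n\ge1$ steps before the last step with orders an optimal policy needs at most $\lceil\a+\cdots+\a^n\rceil$ order-up-to levels. This bound is attained for $n=1$ and is sharp up to an absolute constant factor for all $\a>1$ and $n\ge1$, whereas the number of reorder intervals has no such bound. The theorem extends to models driven by a finite Markov chain, with arbitrary positive fixed and unit ordering costs and with holding/backordering costs of bounded nonconvexity, for finite horizons and, if $\a<1$, for the infinite horizon.}
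\end{abstract}

\section{Introduction}
\label{sec:intro}

In a periodic-review inventory problem with a fixed ordering cost, an optimal decision is usually described by two numbers, a reorder point $s$ and an order-up-to level $S$. This paper asks what replaces this description when the discounted fixed cost of a later order may exceed the fixed cost of the present one. This is the case when costs inflate faster than interest accrues, so that the discount factor $\a$ exceeds $1$. It also occurs for $\a<1$ when the fixed cost fluctuates.

Scarf \cite{Scarf} proved the finite-horizon optimality of $(s,S)$ policies by means of $K$-convexity, and Iglehart \cite{Igl} and Veinott and Wagner \cite{VW} treated the infinite horizon. Feinberg and Lewis \cite{FLe} covered general demand distributions. Veinott \cite{Vei}, Sch\"al \cite{Sch}, and Feinberg and Liang \cite{FLq} relaxed convexity, and Sethi and Cheng \cite{SC} let the data depend on a Markov chain. See Perera and Sethi \cite{PS} for a survey. It is well known that the arguments of this theory need fixed costs whose expected discounted values do not increase. Boylan \cite{B1,B2} introduced multiple $(s,S)$ policies and gave sufficient conditions for their optimality. We are not aware of an earlier bound on the number of order-up-to levels that holds for all demand distributions without monotonicity of the fixed costs.

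Our starting point is the paper of Feinberg and Liang \cite{FL}, who dropped the usual assumption that backorders are expensive. They found a number $N_\a$ such that nothing is ordered at the last $N_\a$ steps. Their Theorem 4.2 states, for all $\a>0$, that $(s,S)$ rules are optimal at all earlier steps. For $\a\le1$ this is correct. For $\a>1$ it is not, as Example~\ref{ex:counter} below shows.

This paper gives a description that holds for all $\a\ge0$. For $\a>1$, there are finitely many levels, and each order raises the inventory to the nearest level above it. The number of levels has a bound that depends only on $\a$ and on the number of remaining steps with orders (Theorem~\ref{thm:classic}). We derive this from a result for models driven by a finite Markov chain (Theorem~\ref{thm:general}). That result assumes no relation among the fixed costs and allows a bounded departure from convexity, so it also extends the classification in \cite{FL} for $\a\le1$, including the infinite horizon for $\a<1$. The main tool is a sequence of functionals $\Delta_1,\Delta_2,\ldots$ that measure violations of convexity on several disjoint intervals at once. The inequality $\Delta_1\le K$ is Scarf's $K$-convexity.

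Three further results concern i.i.d.\ demand, convex costs, and $\a>1$. First, for real-valued inventory, no assumption on the costs alone restores the $(s,S)$ structure. Second, our bound on the number of levels is sharp up to an absolute constant factor, and is exact in some cases. Third, on any finite set of consecutive integers, up to translation, ordering and not ordering can alternate in any prescribed way.

Section~\ref{sec:model} defines the models. Section~\ref{sec:known} contains the optimality equations, the known result, and the counterexample. Section~\ref{sec:structure} proves the structure theorems, and Section~\ref{sec:sharp} proves the three results on their sharpness.

\section{Model definition}
\label{sec:model}

Let $\N_0=\{0,1,\ldots\}$, $x^+=\max\{x,0\}$, and $x^-=\max\{-x,0\}$. Inventory takes values in $\X$, where $\X=\R$ or $\X=\Z$. Demands and orders are nonnegative elements of $\X$. Orders arrive immediately, and unmet demand is backlogged. The environment is an observed Markov chain with a finite state set $\I$ and transition probabilities $p_{ii'}$. The following data are given for each $i\in\I$:
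\begin{enumerate}
\item a fixed ordering cost $K_i>0$ and a unit ordering cost $\bc_i>0$;
\item a random demand $D^i$ with $\E[D^i]<+\infty$;
\item a lower semi-continuous function $L_i:\X\to[0,+\infty)$, the expected holding/backordering cost as a function of the inventory after ordering.
\end{enumerate}
Ordering the amount $a$ at the state $(i,x)$ costs
\[
c(i,x,a)=K_iI_{\{a>0\}}+\bc_ia+L_i(x+a).
\]
The next state is $(i',x+a-D^i)$. Given $i$, the new environment $i'$ and the demand are independent of each other and of the past. We call this the \emph{modulated model}. It covers nonstationary finite-horizon problems, since time can be made a part of $i$.

Policies may be randomized and history-dependent. For $\a\ge0$ and $N\in\N_0$, let
\[
v_N(i,x)=\inf_\pi\E^\pi_{i,x}\Big[\sum_{r=0}^{N-1}\a^rc(i_r,x_r,a_r)\Big].
\]
For $\a<1$ we also allow $N=\infty$. A policy is optimal if it attains the infimum at all initial states. \emph{Stage} $t$ is the period after which $t$ periods remain. Thus step $r$ of the $N$-horizon problem is stage $N-1-r$, and each step of the infinite-horizon problem is stage $\infty$.

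The \emph{classic model}, studied in \cite{FL}, has one environment state, which we omit from the notation. In this model $\PR(D>0)>0$ and $L(x)=\E[h(x-D)]<+\infty$, where $h\ge0$ is convex and $h(x)\to+\infty$ as $|x|\to+\infty$. Following \cite{FL}, put
\begin{equation}\label{eq:Na}
k_h=\lim_{x\to-\infty}\frac{h(x)}{|x|},\qquad \a^*=1-\frac{k_h}{\bc},\qquad
N_\a=\inf\Big\{t\in\N_0:k_h\sum_{r=0}^t\a^r>\bc\Big\}.
\end{equation}
Here $0<k_h\le+\infty$, and $N_\a<+\infty$ if and only if $\a>\a^*$. Fatou's lemma and the inequality $h(x)\le h(0)+k_h|x|$, $x<0$, give $L(x)/|x|\to k_h$ as $x\to-\infty$. For independent copies $D_1,D_2,\ldots$ of $D$, let
\begin{equation}\label{eq:ft}
f_t(x)=\bc x+\sum_{r=0}^t\a^r\E[h(x-D_1-\cdots-D_{r+1})].
\end{equation}
In \cite{FL}, $N_\a$ is the first $t$ with $f_t(-\infty)=+\infty$. This agrees with \eqref{eq:Na}, because $f_t$ is convex and $f_t(x)/|x|\to k_h\sum_{r=0}^t\a^r-\bc$ as $x\to-\infty$.

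\section{Optimality of $(s,S)$ policies}
\label{sec:known}

Let $\F$ be the set of lower semi-continuous functions $f:\X\to\R$ with $f(x)\to+\infty$ as $x\to+\infty$. For $f\in\F$ and $K>0$, define
\[
\underline f(x)=\min_{y\ge x}f(y),\qquad T_Kf=\min\{f,K+\underline f\},\qquad
\sigma_f=\{x:f(x)>K+\underline f(x)\}.
\]
Let $S_f(x)$ be the largest point attaining the first minimum. The functions $\underline f$ and $S_f$ are non-decreasing, $T_Kf\in\F$, and $\sigma_f$ is open in $\X$. The definitions also give $S_f(x)\notin\sigma_f$ and
\begin{align}
S_f(y)&=S_f(x), && x\le y\le S_f(x),\label{eq:Sconst}\\
T_Kf(x)&\le K+T_Kf(y), && x\le y.\label{eq:Kmon}
\end{align}

The optimality equations are $v_0=0$ and
\begin{align}
G_t(i,x)&=\bc_ix+L_i(x)+\a\sum_{i'}p_{ii'}\E[v_t(i',x-D^i)],\label{eq:G}\\
v_{t+1}(i,x)&=\min_{a\ge0}\{K_iI_{\{a>0\}}+G_t(i,x+a)\}-\bc_ix=T_{K_i}G_t(i,\cdot)(x)-\bc_ix.\label{eq:v}
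\end{align}
They imply
\begin{equation}\label{eq:lin}
0\le v_{t+1}(i,x)\le K_i+G_t(i,y)-\bc_ix,\qquad x\le y.
\end{equation}
Induction, \eqref{eq:lin}, and Fatou's lemma show that $G_t(i,\cdot)\in\F$. An action or a decision rule is called optimal at stage $t$ if it attains the minimum in \eqref{eq:v}. By backward induction, optimal rules form an optimal policy, and the first action of any optimal policy is almost surely optimal.

For $\a<1$ we use Feinberg et al.\ \cite[Theorem 2]{FKZ}. It applies because the transitions are weakly continuous and $c$ is nonnegative, lower semi-continuous, and at least $\bc_ia$. It states that $v_t\uparrow v_\infty$, that $v_\infty$ is lower semi-continuous and satisfies the optimality equation, and that a stationary policy attaining the minimum there is optimal. The policy that always orders up to $y$ shows that $v_\infty(i,x)+\bc_ix$ is bounded above for $x\le y$. Hence $G_t(i,\cdot)\uparrow G_\infty(i,\cdot)\in\F$, and \eqref{eq:G}--\eqref{eq:lin} hold with $t=t+1=\infty$.

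If $f\in\F$ and $f(-\infty)=+\infty$, let
\begin{equation}\label{eq:sS}
S=\max\operatorname*{arg\,min}_{x\in\X}f(x),\qquad s=\min\{x\in\X:f(x)\le K+f(S)\}.
\end{equation}
An \emph{$(s,S)$ rule} orders up to $S$ at the states $x<s$ and nowhere else. The next theorem is the part of the classification in \cite{FL} that concerns $\a\le1$.

\begin{theorem}[Feinberg and Liang {\cite[Theorems 4.2, 4.4]{FL}}]\label{thm:FL}
Consider the classic model with $\a\in[0,1]$. Not ordering is optimal at the stages $t<N_\a$. At each finite stage $t\ge N_\a$, the $(s,S)$ rule given by \eqref{eq:sS} with $f=G_t$ is optimal. For the infinite horizon and $\a<1$, an $(s,S)$ policy is optimal if $\a>\a^*$, and never ordering is optimal otherwise.
\end{theorem}

The finite-horizon statement is also asserted for $\a>1$ in \cite[Theorems 3.4(i), 4.2]{FL}. The proof of \cite[Lemma 4.7]{FL} infers the $K$-convexity of $G_t$ from that of $v_t$, but \eqref{eq:G} gives only $\a K$-convexity. The following example shows that the conclusion fails too.

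\begin{example}\label{ex:counter}
Let $\X=\Z$, $\a=2$, $K=2$, $\bc=1$, $D=3$, and $h(x)=2x^++10x^-$, so that $N_\a=0$. Then $v_1(x)=5-x$ for $x\le2$ and $v_1(x)=2(x-3)$ for $x\ge3$. Therefore
\[
G_1(3)=13,\qquad G_1(4)=14,\qquad G_1(5)=15,\qquad G_1(6)=12,
\]
and $G_1$ increases for $x\ge6$. Since $K+G_1(6)=14$, each optimal policy for the two-period problem orders at $x_0=5$ and does not order at $x_0=3$.
\end{example}

\section{Structure of optimal policies}
\label{sec:structure}

The following class of rules is close to the multiple $(s,S)$ policies of Boylan \cite{B1}. As in the $(\sigma,S)$ policies of Johnson \cite{Joh}, the reorder set need not be an interval.

\begin{definition}\label{def:rule}
Let $S^1<\cdots<S^m$ be points of $\X$, and let $\sigma$ be an open subset of $\{x\in\X:x<S^m\}$ that contains none of them. An $m$-level rule orders from each $x\in\sigma$ up to the lowest level $S^k>x$, and does not order outside $\sigma$. The $0$-level rule never orders.
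\end{definition}

The \emph{canonical rule} for $f\in\F$ and $K$ orders up to $S_f(x)$ if $x\in\sigma_f$, and does not order otherwise. Its \emph{levels} are the values of $S_f$ on $\sigma_f$. By \eqref{eq:Sconst}, each level is a fixed point of $S_f$, and so no level lies in $[x,S_f(x))$. Thus a canonical rule with $m<+\infty$ levels is an $m$-level rule. The canonical rule at stage $t$ and environment $i$ is the one for $G_t(i,\cdot)$ and $K_i$. It is optimal by \eqref{eq:v}.

Let $A_n(\a)=\a+\a^2+\cdots+\a^n$. The first theorem describes the classic model for all discount factors. It is summarized in Table~\ref{tab}.

\begin{theorem}\label{thm:classic}
Consider the classic model with $\a\ge0$, and let $t\in\N_0$. The canonical rule at stage $t$ has the following form, where $s$ and $S$ are given by \eqref{eq:sS} with $f=G_t$.
\begin{enumerate}[(i)]
\item If $t<N_\a$, it never orders.
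\item If $t=N_\a$, or if $t>N_\a$ and $\a\le1$, it is the $(s,S)$ rule.
\item If $\a>1$ and $t=N_\a+n$ with $n\ge1$, it is an $m$-level rule with $1\le m\le\lceil A_n(\a)\rceil$. Its lowest level is $S$, and it orders at all $x<s$.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\caption{Optimal rules at a finite stage $t$ of the classic model.}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
 & $\a\le\a^*$ & $\a^*<\a\le1$ & $\a>1$\\
\hline
$t<N_\a$ & no orders & no orders & no orders\\
$t=N_\a$ & does not occur & $(s,S)$ rule & $(s,S)$ rule\\
$t=N_\a+n$, $n\ge1$ & does not occur & $(s,S)$ rule & at most $\lceil A_n(\a)\rceil$ levels\\
\hline
\end{tabular}
\end{table}

To state the result for the modulated model, we measure nonconvexity as follows.

\begin{definition}\label{def:defect}
Let $f$ be a real-valued function on a subset of $\R$. The defect of a triple $w<x<y$ in its domain is
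\[
\delta_f(w,x,y)=f(x)+\frac{f(x)-f(w)}{x-w}(y-x)-f(y).
\]
A chain is a finite sequence of triples $(w_k,x_k,y_k)$ with $y_k\le w_{k+1}$, and its defect is the sum of their defects. For $j\in\N_0$, $\Delta_j(f)$ is the supremum of the defects of chains with at most $j$ triples. The empty chain has defect $0$.
\end{definition}

The defect of a fixed chain is a linear combination of finitely many values of $f$, and translates of chains are chains. Hence $\Delta_j$ is subadditive and positively homogeneous. It vanishes on convex functions and is unchanged by adding an affine function. Moreover, $\Delta_j\le j\Delta_1$, and
\begin{equation}\label{eq:props}
\Delta_j(\E[f(\cdot-D)])\le\Delta_j(f),\qquad \Delta_j(\lim_n g_n)\le\liminf_n\Delta_j(g_n),
\end{equation}
whenever the expectations and pointwise limits are finite.

\begin{condition}[bounded nonconvexity]\label{cond}
$\sup_j\Delta_j(L_i)<+\infty$ for all $i\in\I$.
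\end{condition}

Under this condition the limits $k_i=\lim_{x\to-\infty}L_i(x)/|x|\in[0,+\infty]$ exist; see Lemma~\ref{lm:slope}. Define
\begin{equation}\label{eq:b}
b_0(i)=k_i,\qquad b_{t+1}(i)=k_i+\a\sum_{i'}p_{ii'}\min\{\bc_{i'},b_t(i')\},
\end{equation}
and let $\hat K_t(i)=K_iI_{\{b_t(i)>\bc_i\}}$. Put $W^0_t(i)=0$. For $j\ge1$, put $W_0^j(i)=\Delta_j(L_i)$ and
\begin{equation}\label{eq:W}
W^j_{t+1}(i)=\Delta_j(L_i)+\a\sum_{i'}p_{ii'}\max\{W^j_t(i'),\hat K_t(i')+W_t^{j-1}(i')\}.
\end{equation}
Neither recursion involves the inventory. The first one gives the least expected cost of one unit of a large backlog that is not filled now. For convex $L_i$, the second one gives the largest expected sum of discounted future costs $\hat K$ that can be collected by stopping at most $j$ times.

By induction, $b_t$ and $W_t^j$ are non-decreasing in $t$. For $\a<1$, denote their limits by $b_\infty$ and $W^j_\infty$. Finally, let
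\[
J_t(i)=\max\big(\{0\}\cup\{j\ge1:W_t^j(i)>jK_i\}\big).
\]
This number is finite because $W_t^j(i)$ is bounded in $j$. Induction gives $W^j_t\le jW^1_t$, so $J_t(i)=0$ if and only if $W_t^1(i)\le K_i$.

\begin{theorem}\label{thm:general}
Consider the modulated model under Condition~\ref{cond}. Let $\a\ge0$ and $t\in\N_0$, or let $\a\in[0,1)$ and $t=\infty$. The canonical rule at stage $t$ and environment $i$ is an $m$-level rule, and the following statements hold.
\begin{enumerate}[(i)]
\item If $b_t(i)\le\bc_i$, then $m\le J_t(i)$. In particular, the rule never orders if $J_t(i)=0$.
\item If $b_t(i)>\bc_i$, then $1\le m\le J_t(i)+1$. Let $s$ and $S$ be given by \eqref{eq:sS} with $f=G_t(i,\cdot)$ and $K=K_i$. The lowest level is $S$, and the rule orders at all $x<s$. If $J_t(i)=0$, it is the $(s,S)$ rule.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let $\a$ and $t$ be as in Theorem~\ref{thm:general}.
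\begin{enumerate}[(i)]
\item Suppose that $L_i$ is convex and $\a\sum_{i'}p_{ii'}K_{i'}\le K_i$ for all $i$. Then an $(s,S)$ rule with finite $s$ and $S$ is optimal if $b_t(i)>\bc_i$, and not ordering is optimal otherwise.
\item In the classic model with $\a<1$, add a penalty $\kappa>0$ for each period that ends with a backlog. Then, for every demand distribution, the canonical rule has at most $\lceil(\kappa+\a K)/((1-\a)K)\rceil$ levels.
\end{enumerate}
\end{corollary}

The $(s,S)$ form under the assumption in (i) goes back to Sethi and Cheng \cite{SC}. What (i) adds is the exact test for the absence of orders, which is the analogue of $\a^*$ and $N_\a$. For conditions under which $(s,S)$ policies are optimal with the penalty in (ii), see Aneja and Noori \cite{AN}.

The proofs use four lemmas. The first one shows that linear interpolation does not increase $\Delta_j$.

\begin{lemma}\label{lm:grid}
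Let $Z=\{z_0<\cdots<z_n\}$, and let $\phi:[z_0,z_n]\to\R$ be affine on each $[z_{l-1},z_l]$. Each chain in $[z_0,z_n]$ can be replaced, without increasing its length or decreasing its defect, by a chain of triples of the form $(z_{l-1},z_l,y)$ with $y\in Z$.
\end{lemma}

\begin{proof}
Let $\psi_l$ be the affine function equal to $\phi$ on $[z_{l-1},z_l]$, and let $\gamma_l$ be its slope. Discard the triples with nonpositive defects. For a remaining triple $(w,x,y)$, let $\gamma=(\phi(x)-\phi(w))/(x-w)$. This is an average of the slopes $\gamma_l$ for which $(z_{l-1},z_l)$ meets $(w,x)$. Among these $l$, take the largest with $\gamma_l\ge\gamma$. Then $z_l>w$ and $\psi_l(x)\ge\phi(x)$. Hence
\[
\psi_l(y)-\phi(y)\ge\delta_\phi(w,x,y)>0,
\]
which also forces $y>z_l$. We obtain pairs $(l_k,y_k)$ with
\begin{equation}\label{eq:order}
z_{l_1}<y_1<z_{l_2}<y_2<\cdots,
\end{equation}
whose total $\sum_k(\psi_{l_k}-\phi)(y_k)$ is at least the original defect.

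Suppose that some $y_k$ lies in an open interval $(z_{l-1},z_l)$. Then $l>l_k$, and $l\le l_{k+1}$ unless $k$ is the last index. We proceed as follows.
\begin{enumerate}[(a)]
\item If $\gamma_{l_k}\le\gamma_l$, replace $y_k$ with $z_{l-1}$. If $z_{l-1}=z_{l_k}$, the term becomes $0$, and we delete the pair.
\item If $\gamma_{l_k}>\gamma_l$, and $k$ is last or $l<l_{k+1}$, replace $y_k$ with $z_l$.
\item If $\gamma_{l_k}>\gamma_l$ and $l=l_{k+1}$, replace the pairs $k$ and $k+1$ with $(l_k,y_{k+1})$.
\end{enumerate}
In cases (a) and (b) the total does not decrease, since $\psi_{l_k}-\phi$ has slope $\gamma_{l_k}-\gamma_l$ on $[z_{l-1},z_l]$. In case (c), $\psi_{l_k}-\psi_l$ is increasing and $\psi_l(y_k)=\phi(y_k)$, so
\[
(\psi_{l_k}-\phi)(y_{k+1})\ge(\psi_{l_k}-\phi)(y_k)+(\psi_l-\phi)(y_{k+1}).
\]
Each operation preserves \eqref{eq:order} and reduces the number of points $y_k\notin Z$. When none is left, \eqref{eq:order} gives $y_k\le z_{l_{k+1}-1}$. The triples $(z_{l_k-1},z_{l_k},y_k)$ then form a chain whose defect is the total.
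\end{proof}

The next lemma is the key step. For $j=1$ and $\Delta_1(f)\le K$, its first statement is Scarf's preservation of $K$-convexity.

\begin{lemma}\label{lm:key}
For $f\in\F$, $K>0$, and $j\ge1$,
\[
\Delta_j(T_Kf)\le\max\{\Delta_j(f),\,K+\Delta_{j-1}(f)\}.
\]
Moreover, $\Delta_j(T_Kf)\le\Delta_j(f)$ if
\begin{equation}\label{eq:flat}
\limsup_{x\to-\infty}f(x)/|x|\le0.
\end{equation}
\end{lemma}

\begin{proof}
Fix a nonempty chain in $\X$ with at most $j$ triples. Let $Z=\{z_0<\cdots<z_n\}$ consist of its points and their images under $S_f$. Let $\phi$ be the linear interpolation of $f|_Z$ on the real interval $[z_0,z_n]$. By Lemma~\ref{lm:grid}, $\Delta_r(\phi)\le\Delta_r(f)$ for all $r$. Put $\underline\phi(x)=\min_{[x,z_n]}\phi$ and $\chi=\min\{\phi,K+\underline\phi\}$. By the choice of $Z$, $\chi=T_Kf$ at the points of the chain.

On $[z_{l-1},z_l]$ we have $\chi=\min\{\phi,K+\underline\phi(z_l)\}$. Thus $\chi$ is continuous and has finitely many affine pieces. On the relatively open set $U=\{\chi<\phi\}$ we have $\underline\phi<\phi$, so $\underline\phi$ and $\chi$ are locally constant there. Let $Z'$ consist of $z_0$, $z_n$, and the points where the slope of $\chi$ changes. Since $z_n\notin U$, it follows that $\chi=\phi$ on $Z'\setminus\{z_0\}$.

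Apply Lemma~\ref{lm:grid} to $\chi$ and $Z'$. It suffices to bound the defect of the resulting chain for $\chi$. If this chain avoids $U$, its defect is at most $\Delta_j(\phi)\le\Delta_j(f)$. Otherwise $z_0\in U$, and the first triple is $(z_0,x,y)$, where $x$ follows $z_0$ in $Z'$. Then $\chi$ is constant on $[z_0,x]$, and
\[
\delta_\chi(z_0,x,y)=\phi(x)-\phi(y)\le K,
\]
because $x,y\notin U$. The other triples avoid $U$ and contribute at most $\Delta_{j-1}(f)$. This proves the first statement.

Now assume \eqref{eq:flat}. In the last case, add a point $w\in\X$, $w<z_0$, to $Z$, extend $\phi$ by interpolation, and replace the first triple with $(w,x,y)$. By Lemma~\ref{lm:grid}, the defect of the new chain for $\phi$ is at most $\Delta_j(f)$. By \eqref{eq:flat}, $\liminf_{w\to-\infty}\delta_\phi(w,x,y)\ge\phi(x)-\phi(y)$. This proves the second statement.
\end{proof}

\begin{lemma}\label{lm:count}
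Let $S^1<\cdots<S^j$ be some of the levels of the canonical rule for $f\in\F$ and $K$. Then $\Delta_j(f)>jK$ in each of the following cases:
\begin{enumerate}[(a)]
\item there are $w<x$ with $w\notin\sigma_f$, $x\in\sigma_f$, and $S_f(x)=S^1$;
\item the rule has a level below $S^1$;
\item inequality \eqref{eq:flat} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
If $w<x$, $w\notin\sigma_f$, and $x\in\sigma_f$, then $f(w)\le K+\underline f(w)\le K+\underline f(x)<f(x)$. Therefore
\begin{equation}\label{eq:triple}
\delta_f(w,x,S_f(x))>f(x)-\underline f(x)>K.
\end{equation}
Choose $x_k\in\sigma_f$ with $S_f(x_k)=S^k$, taking $x_1=x$ in case (a). Levels lie outside $\sigma_f$, and each level below $S^k$ lies below $x_k$. By \eqref{eq:triple}, each triple $(S^{k-1},x_k,S^k)$, $k\ge2$, has defect greater than $K$. It remains to find $w$ with $\delta_f(w,x_1,S^1)>K$. In cases (a) and (b), use \eqref{eq:triple} again. In case (c), $\liminf_{w\to-\infty}\delta_f(w,x_1,S^1)\ge f(x_1)-f(S^1)>K$.
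\end{proof}

\begin{lemma}\label{lm:slope}
Under the assumptions of Theorem~\ref{thm:general}, the limits $k_i$ exist, and
\[
\lim_{x\to-\infty}G_t(i,x)/|x|=b_t(i)-\bc_i.
\]
\end{lemma}

\begin{proof}
Fix $x<0$ and let $w\to-\infty$ in $\delta_{L_i}(w,x,0)\le\Delta_1(L_i)$. This gives
\[
\liminf_{w\to-\infty}\frac{L_i(w)}{|w|}\ge\frac{L_i(x)-L_i(0)-\Delta_1(L_i)}{|x|}.
\]
Taking the upper limit as $x\to-\infty$ shows that $k_i$ exists. This also proves the formula for $t=0$.

Suppose that $f\in\F$ and $f(x)/|x|\to\gamma>-\infty$ as $x\to-\infty$. For each $\gamma'<\min\{\gamma,0\}$ there is a constant $C$ with $f(y)\ge\gamma'y^--C$ on $\X$. Hence
\[
\gamma'|x|-C\le T_Kf(x)\le\min\{f(x),K+f(0)\},\qquad x\le0,
\]
and $T_Kf(x)/|x|\to\min\{\gamma,0\}$. Thus the formula for $t$ implies $v_{t+1}(i,x)/|x|\to\min\{\bc_i,b_t(i)\}$. Dominated convergence, justified by \eqref{eq:lin}, yields the formula for $t+1$.

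Let $t=\infty$. Since $G_\infty\ge G_r$ for all finite $r$, the lower limit is at least $b_\infty(i)-\bc_i$. Denote the upper limit by $\beta(i)-\bc_i$. By \eqref{eq:v} and \eqref{eq:lin}, the upper limit of $v_\infty(i,x)/|x|$ is at most $\min\{\bc_i,\beta(i)\}$. The reverse Fatou lemma gives
\[
\beta(i)\le k_i+\a\sum_{i'}p_{ii'}\min\{\bc_{i'},\beta(i')\},
\]
while $b_\infty$ satisfies the same relation with equality. Let $\e\ge0$ be the largest of the numbers $\min\{\bc_i,\beta(i)\}-\min\{\bc_i,b_\infty(i)\}$. Then $\beta\le b_\infty+\a\e$, so $\e\le\a\e$. Hence $\e=0$ and $\beta=b_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We claim that
\begin{equation}\label{eq:main}
\Delta_j(G_t(i,\cdot))\le W_t^j(i)\qquad\text{for all }i\text{ and }j.
\end{equation}
For $t=0$ this is an equality. If it holds for $t$, then Lemmas~\ref{lm:key} and \ref{lm:slope} give
\[
\Delta_j(v_{t+1}(i,\cdot))\le\max\{W_t^j(i),\hat K_t(i)+W_t^{j-1}(i)\},\qquad j\ge1.
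\]
By \eqref{eq:G}, \eqref{eq:props}, and \eqref{eq:W}, it then holds for $t+1$. The case $t=\infty$ follows from \eqref{eq:props}.

Let $f=G_t(i,\cdot)$ and $J=J_t(i)$. By \eqref{eq:main}, $\Delta_{J+1}(f)\le(J+1)K_i$.

(i) Lemma~\ref{lm:slope} gives \eqref{eq:flat}. By Lemma~\ref{lm:count}(c), there cannot be $J+1$ levels.

(ii) If there were $J+2$ levels, the highest $J+1$ of them would contradict Lemma~\ref{lm:count}(b). By Lemma~\ref{lm:slope}, $f(-\infty)=+\infty$, so $s$ and $S$ exist. We have $S_f(x)=S$ for $x\le S$, all $x<s$ belong to $\sigma_f$, and $s\notin\sigma_f$. If $J=0$, then Lemma~\ref{lm:count}(a) with $j=1$ and $w=s$ shows that $\sigma_f$ has no point above $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classic}]
By \eqref{eq:b}, $b_t=k_h\sum_{r=0}^t\a^r$ for finite $t\le N_\a$. Since $b_t$ is non-decreasing, $b_t>\bc$ if and only if $t\ge N_\a$. As $L$ is convex, $W^j_t=0$ for $t\le N_\a$. By induction in \eqref{eq:W}, $W^j_{N_\a+n}/K$ is the largest sum of at most $j$ of the numbers $\a,\ldots,\a^n$. Thus $J_t=0$ in cases (i) and (ii). In case (iii), $J_t<A_n(\a)$, so $J_t+1\le\lceil A_n(\a)\rceil$. Now apply Theorem~\ref{thm:general}.
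\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(i) Induction in \eqref{eq:W} gives $W^1_t(i)\le K_i$, so $J_t(i)=0$.

(ii) The penalty adds the lower semi-continuous function $\kappa\PR(D>x)$ to $L(x)$. For the function $I_{\{x<0\}}$, a triple has a nonzero defect only if $w<0\le y$. A chain has at most one such triple, and its defect is at most $1$. By \eqref{eq:props}, $\Delta_j(L)\le\kappa$ for the new $L$. Hence $W_t^j\le(\kappa+\a K)/(1-\a)$, and Theorem~\ref{thm:general} applies.
\end{proof}

In the classic model with $\a<1$, $b_\infty>\bc$ if and only if $\a>\a^*$. Thus Corollary~\ref{cor}(i) contains the infinite-horizon part of Theorem~\ref{thm:FL}.

\section{Sharpness of the results}
\label{sec:sharp}

This section deals with the classic model and $\a>1$. The first theorem shows that, for real-valued inventory and any given costs, the finite-horizon conclusion of Theorem~\ref{thm:FL} holds for all demand distributions only if $\a\le1$.

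\begin{theorem}\label{thm:fail}
Let $\X=\R$ and $\a>1$. For all costs $K$, $\bc$, and $h$ of the classic model, there are a demand with at most two values and a finite stage at which every optimal rule orders up to at least two different levels.
\end{theorem}

Fix either $\X=\R$ or $\X=\Z$. Let $M(\a,n)$ be the least number such that every classic model with the discount factor $\a$ has an optimal rule at stage $N_\a+n$ with at most this many order-up-to levels.

\begin{theorem}\label{thm:levels}
For all $\a>1$ and $n\ge1$,
\[
\max\{n+1,\ \lceil\a\rceil,\ 2^{-14}A_n(\a)\}\le M(\a,n)\le\lceil A_n(\a)\rceil.
\]
In particular, $M(\a,n)=\lceil A_n(\a)\rceil$ if $n=1$ or $A_n(\a)\le n+1$.
\end{theorem}

We do not determine $M(\a,n)$ exactly in the other cases, and the constant $2^{-14}$ is not optimized. The last theorem explains why we count levels rather than reorder intervals.

\begin{theorem}\label{thm:pattern}
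Let $\a>1$, let $r\ge1$ be an integer, and let $B\subset\{0,\ldots,r-1\}$. There is a classic model in which the optimal action at stage $1$ is unique at each integer $x$. It is to order up to $2r$ if $x<r$ or $x-r\in B$, and not to order otherwise.
\end{theorem}

As in Veinott \cite{Vei}, we absorb the unit cost into the holding cost. Let $g_t(x)=v_t(x)+\bc x$ and $\ell(x)=(1-\a)\bc x+L(x)+\a\bc\E[D]$. Then
\begin{equation}\label{eq:rec}
G_t=\ell+\a\E[g_t(\cdot-D)],\qquad g_{t+1}=T_KG_t,\qquad f_{t+1}=\ell+\a\E[f_t(\cdot-D)],
\end{equation}
and $G_0=f_0$. By \eqref{eq:Kmon} and $g_0(x)=\bc x$,
\begin{equation}\label{eq:gK}
g_t(y)\ge g_t(x)-K,\qquad x\le y,\quad t\in\N_0.
\end{equation}
We write $\sigma_t$ for $\sigma_{G_t}$. A bound on the \emph{slope} of a function means a bound on its difference quotients.

The next lemma shows how a state at which one must order moves to the right as the horizon grows.

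\begin{lemma}\label{lm:front}
Let $\X=\R$, $\PR(D=0)=\theta$, and $\PR(D=d)=1-\theta$, where $d>0$ and $\theta\in[0,1)$. Let $y_t=y_0+td$ and $x_t=y_t-\eta$, where $\eta>0$. Suppose that each $f_t$ is non-decreasing on $[y_t,+\infty)$. Put $C_t=\ell+\a\theta g_t$. Then:
\begin{enumerate}[(i)]
\item $g_{t+1}=G_t=f_t$ on $[y_t,+\infty)$;
\item if $\theta=0$ and $f_t(x_t)>K+f_t(y_t)$, then $x_r\in\sigma_r$ for some $r\le t$;
\item if $x_{t-1}\in\sigma_{t-1}$ and $C_t(y)-C_t(x_t)<(\a(1-\theta)-1)K$ for all $y\in[x_t,y_t]$, then $x_t\in\sigma_t$;
\item if $x_t\in\sigma_t$ and there is $x<x_t$ with $C_t(y)-C_t(x)>\a K$ for all $y\in[x_t,y_t]$, then every optimal rule at stage $t$ orders up to at least two levels.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) This follows by induction from \eqref{eq:rec}, since $x\ge y_{t+1}$ implies $x-D\ge y_t$. In particular, the minimum of $G_t$ on $[x_t,+\infty)$ is attained in $[x_t,y_t]$.

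(ii) If $x_r\notin\sigma_r$ for all $r<t$, then \eqref{eq:rec} gives $G_t(x_t)=f_t(x_t)>K+G_t(y_t)$. So $x_t\in\sigma_t$.

(iii) Note that $G_t(x)=C_t(x)+\a(1-\theta)g_t(x-d)$. Let $y\in[x_{t-1},y_{t-1}]$ minimize $G_{t-1}$ on $[x_{t-1},+\infty)$. Then $g_t(x_{t-1})=K+g_t(y)$. Therefore
\[
G_t(x_t)-G_t(y+d)=\a(1-\theta)K-[C_t(y+d)-C_t(x_t)]>K.
\]

(iv) By \eqref{eq:gK}, $G_t(y)>G_t(x)$ for $y\in[x_t,y_t]$, and hence for all $y\ge x_t$. Since $\sigma_t\ne\emptyset$, Theorem~\ref{thm:classic} gives $t\ge N_\a$. Thus at sufficiently low states each optimal action orders up to a global minimizer of $G_t$, which lies below $x_t$. At $x_t$, each optimal action orders up to a point above $x_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Let $k^+=\lim_{x\to+\infty}h(x)/x\in(0,+\infty]$. We apply Lemma~\ref{lm:front} in two cases.

\medskip\noindent\emph{Case 1: $k^+>(\a-1)\bc$.}
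By translating the inventory and subtracting a constant from $h$, assume that $0$ is the smallest minimizer of $h$ and $h(0)=0$. The convex function $\ell_0(x)=h(x)-(\a-1)\bc x$ tends to $+\infty$ as $x\to+\infty$. Choose $R>0$ with $\ell_0>\a K$ on $[R,+\infty)$. Let $\Lambda>0$ be an upper bound on the slope of $\ell_0$ on $(-\infty,R+2]$. Choose $\eta\in(0,1)$ with $\Lambda\eta<(\a-1)K$, and then $t_1$ with $\a^{t_1}h(-\eta)>K+\bc\eta$.

Take $\theta=0$ and $y_t=(t+1)d$. Then $f_t$ is non-decreasing on $[y_t,+\infty)$, and $C_t(x)=\ell_0(x-d)+\bc d$. As $d\downarrow0$,
\[
f_{t_1}(x_{t_1})-f_{t_1}(y_{t_1})\to-\bc\eta+h(-\eta)\sum_{r=0}^{t_1}\a^r>K.
\]
Fix $d\in(0,1)$ so small that the left-hand side exceeds $K$ and $t_1d\le R$. By Lemma~\ref{lm:front}(ii), $x_r\in\sigma_r$ for some $r\le t_1$.

Let $\tau$ be the least integer with $\tau d\ge R+1$. Then $\tau>t_1$ and $\tau d<R+2$. By the choice of $\eta$, Lemma~\ref{lm:front}(iii) applies at the stages $r+1,\ldots,\tau$. Hence $x_\tau\in\sigma_\tau$. For $y\ge x_\tau$ we have $y-d\ge R$, so $C_\tau(y)-C_\tau(d)=\ell_0(y-d)>\a K$. Lemma~\ref{lm:front}(iv) with $x=d$ completes this case.

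\medskip\noindent\emph{Case 2: $k^+\le(\a-1)\bc$.}
Take $d=1$. The function $F(x)=\sum_{j=0}^\infty\a^{-j}h(x+j)$ is finite and convex, and $F\ge h$. Let $z$ be its smallest minimizer, and let $y_t=z+t+1$. If $\xi_r$ is the number of zeros among $D_1,\ldots,D_r$, then \eqref{eq:ft} becomes
\begin{equation}\label{eq:fexp}
f_t(y_t+u)=\bc(y_t+u)+\a^t\sum_{j=0}^t\a^{-j}\E[h(z+u+j+\xi_{t-j+1})].
\end{equation}
By convexity, replacing the $\xi$'s with $0$ does not increase the increments in $u$. Also, the slope of $\a^t\sum_{j>t}\a^{-j}h(\cdot+j)$ is at most $k^+/(\a-1)\le\bc$. Hence
\begin{equation}\label{eq:fF}
f_t(y_t+u')-f_t(y_t+u)\ge\a^t[F(z+u')-F(z+u)],\qquad u<u'.
\end{equation}
Thus $f_t$ is non-decreasing on $[y_t,+\infty)$ for every $\theta$.

We claim that there are $\zeta\in(0,1)$ and $\Lambda>0$, independent of $t$ and $\theta$, such that the slope of $f_t$ on $[y_t,y_t+1]$ is at most $\Lambda\rho_t(\theta)$, where
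\[
\rho_t(\theta)=f_t(y_t+\zeta)-f_t(y_t).
\]
If $F$ is not constant on $[z,z+1]$, choose $\zeta\in(0,1)$ with $F(z+\zeta)>F(z)$. The claim then follows from \eqref{eq:fF}, since the slope of $f_t$ is at most $\bc+k^+\sum_{r=0}^t\a^r\le\bc\a^{t+1}$. If $F$ is constant on $[z,z+1]$, then each of its convex summands is affine there. By \eqref{eq:fexp}, $f_t$ is affine on $[y_t,y_t+1]$, and we take $\zeta=1/2$ and $\Lambda=2$.

In the present case $\ell$ is non-increasing. By the convexity of $h$, its slope on $[y_0,+\infty)$ is at least $-\Lambda_0$, where $\Lambda_0\ge0$ does not depend on $\theta$. Choose $\lambda$, and then $\eta\in(0,1-\zeta]$, so that
\[
\a\lambda>\a K+\Lambda_0,\qquad \a\Lambda\lambda\eta<(\a-1)K/2.
\]
By Lemma~\ref{lm:front}(i), $C_{t+1}=\ell+\a\theta f_t$ on $[y_t,y_{t+1}]$. Therefore, for $y\in[x_{t+1},y_{t+1}]$,
\begin{equation}\label{eq:C}
C_{t+1}(y)-C_{t+1}(x_{t+1})\le\a\Lambda\eta\,\theta\rho_t(\theta),\qquad
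C_{t+1}(y)-C_{t+1}(y_t)\ge\a\theta\rho_t(\theta)-\Lambda_0.
\end{equation}

It remains to choose $\theta$. For $\theta=0$, \eqref{eq:fexp} gives $\a^{-t}[f_t(x_t)-f_t(y_t)]\to F(z-\eta)-F(z)>0$. By Lemma~\ref{lm:front}(ii), $x_{t_1}\in\sigma_{t_1}$ for some $t_1$. By induction, $G_t(x)$ is jointly continuous in $(x,\theta)$, since the minimum defining $g_{t+1}(x)$ can be taken over $[x,\max\{x,y_t\}]$. Hence there is $\theta_0\in(0,1)$ such that, for all $\theta\le\theta_0$,
\[
x_{t_1}\in\sigma_{t_1}\qquad\text{and}\qquad\a(1-\theta)-1\ge(\a-1)/2.
\]
For $\theta=\theta_0$ we have $\xi_r\to+\infty$ almost surely. Dominated convergence for the increments in \eqref{eq:fexp} gives $\a^{-t}\rho_t(\theta_0)\to k^+\zeta\a/(\a-1)>0$. Fix $t_2\ge t_1$ with $\theta_0\rho_{t_2}(\theta_0)>\lambda$.

The function $\theta\max_{t_1\le t\le t_2}\rho_t(\theta)$ is continuous, vanishes at $0$, and exceeds $\lambda$ at $\theta_0$. Choose $\theta\in(0,\theta_0)$ at which it equals $\lambda$, and let $\tau$ attain the maximum. The first inequality in \eqref{eq:C} and Lemma~\ref{lm:front}(iii), used for $t=t_1,\ldots,\tau$, give $x_{\tau+1}\in\sigma_{\tau+1}$. The second inequality and Lemma~\ref{lm:front}(iv), at stage $\tau+1$ with $x=y_\tau$, complete the proof.
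\end{proof}

The other two theorems use models with
\begin{equation}\label{eq:family}
K=1,\qquad\bc=\e>0,\qquad h(x)=\a\e x^++k_hx^-,
\end{equation}
in which $D$ takes finitely many values, all multiples of a positive integer $d$. Let $\bar D>0$ be the largest value. The slope of $\ell$ equals $\e$ for $x\ge\bar D$, and is at most $\e-k_h\PR(D=\bar D)$ for $x\le\bar D$. A \emph{cell} is a set $\X\cap[kd,(k+1)d]$, $k\in\Z$.

\begin{lemma}\label{lm:cells}
In the model \eqref{eq:family}, each $G_t$ is concave on each cell. On the cell with the right endpoint $z$,
\begin{equation}\label{eq:cell}
g_{t+1}=\min\{G_t,\,1+\underline{G_t}(z)\}.
\end{equation}
Given $n$, $\e$, and $D$, for all sufficiently large $k_h$ we have $N_\a=0$, and the slopes of $G_0,\ldots,G_n$ on $(-\infty,\bar D]$ are less than $-1$.
\end{lemma}

\begin{proof}
The functions $g_0$ and $\ell$ are affine on cells. If $g_t$ is concave on cells, so is $G_t$. A concave function on an interval attains its minimum at an endpoint. This gives \eqref{eq:cell} and the concavity of $g_{t+1}$ on cells.

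If the slope of $f$ is at most $\gamma$, then $\underline f(y)\le f(S_f(x)+y-x)\le\underline f(x)+\gamma(y-x)$ for $x<y$. So the slope of $T_Kf$ is at most $\gamma$ too. By induction, the slope of $g_t$ is at most $\e\sum_{r=0}^t\a^r$, whatever $k_h$ is. The last statement follows from \eqref{eq:rec} and the bound on the slope of $\ell$.
\end{proof}

The next lemma reduces the lower bounds to a recursion in which mass grows, spreads, and is cut off at $1$. The symbol $*$ denotes convolution on $\Z$.

\begin{lemma}\label{lm:mass}
Let $\nu$ be a probability distribution on $\{0,\ldots,r\}$. Define functions on $\Z$ by $e_0(k)=I_{\{k=0\}}$ and
\[
\hat e_j=\a\,\nu*e_{j-1},\qquad e_j=\min\{1,\hat e_j\},\qquad j\ge1.
\]
Let $Q$ be the number of pairs $(j,k)$ with $1\le j\le n$ and $\hat e_j(k)>1$. Then $M(\a,n)\ge Q+1$.
\end{lemma}

\begin{proof}
Let $R=nr+1$ and $\mu(k)=\nu(k-R)$. In \eqref{eq:family}, take an integer $d>\a/\e$, let $D/d$ have the distribution $\mu$, and take $k_h$ as in Lemma~\ref{lm:cells}. Put $z_k=\bar D+kd$. For $k\ge0$ and $y\ge z_{k+1}$, \eqref{eq:gK} gives $G_t(y)-G_t(z_k)\ge\e d-\a>0$. By concavity on cells, $z_k$ is the unique minimizer of $G_t$ on $[z_k,+\infty)$.

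Let $u_t(k)=g_t(z_k-1)-g_t(z_k)$ and $U_t(k)=G_t(z_k-1)-G_t(z_k)$. Then $u_0\equiv-\e$. For $t\le n$, \eqref{eq:rec} and Lemma~\ref{lm:cells} give
\begin{align*}
U_t(k)&=-\e+\a(\mu*u_t)(k),\qquad u_{t+1}(k)=\min\{1,U_t(k)\}, && k\ge1,\\
u_{t+1}(k)&=I_{\{k=0\}}, && k\le0.
\end{align*}
This recursion does not involve $d$ or $k_h$, and its solution is continuous in $\e$. The function $\hat e_j(\cdot-jR)$ is supported in $[jR,jR+jr]$, and these intervals are disjoint for $j\le n$. By induction, for $\e=0$ the solution is $U_t(k)=\sum_{j=1}^t\hat e_j(k-jR)$.

Hence, for small $\e>0$, we have $U_n(k)>1$ for at least $Q$ indices $k\ge1$. By Lemma~\ref{lm:cells}, also $U_n(0)>1$. For each of these $k$, concavity on cells shows that the only optimal action at stage $n$ and state $z_k-1$ is to order up to $z_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:levels}]
The upper bound is Theorem~\ref{thm:classic}(iii). For the lower bounds we use Lemma~\ref{lm:mass}. If $\nu$ is concentrated at $0$, then $Q=n$. If $\nu$ is uniform on $\lceil\a\rceil-1$ points, then $\hat e_1>1$ at each of them. This gives the first two bounds. If $\a^n<8$, then $A_n(\a)<8n$, and the third bound follows from the first.

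Let $\a^n\ge8$, and let $\nu$ be a binomial distribution with variance $V=\a^{2n}/(64n)$. Its $j$-fold convolution $\nu^{*j}$ is binomial with variance $jV$. At $\pi u$, $|u|\le1$, the modulus of its characteristic function is at most $\exp(-jV(1-\cos\pi u))\le\exp(-2jVu^2)$. By Fourier inversion,
\[
\nu^{*j}(k)\le\int_0^1\exp(-2jVu^2)\,du\le\int_0^1(1+jVu^2)^{-3/2}du=(1+jV)^{-1/2}.
\]
For $1\le j\le n$, convexity gives $\a^j-1\le j\a^n/n$. Therefore
\[
\a^{2j}-1\le2j\a^{j+n}/n=128\,\a^{j-n}jV.
\]
Since $\hat e_j\le\a^j\nu^{*j}$, we obtain $\hat e_j(k)^2\le\max\{1,128\,\a^{j-n}\}$. Thus $\hat e_j(k)>1$ is possible only if $\a^{n-j}<128$. As $\hat e_j\le\a$, we also have $\hat e_j(k)-1\le\beta:=\min\{\a-1,11\}$. Accounting for the mass cut off at each step, we get
\begin{equation}\label{eq:loss}
\a^n-\sum_ke_n(k)=\sum_{j=1}^n\a^{n-j}\sum_k(\hat e_j(k)-1)^+\le128\,\beta Q.
\end{equation}

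The standard deviation of $\nu^{*n}$ is $\a^n/8$. By Chebyshev's inequality, at least $3/4$ of its mass lies on at most $\a^n/2+1$ integers. Since $e_n\le\min\{1,\a^n\nu^{*n}\}$,
\[
\sum_ke_n(k)\le\a^n/2+1+\a^n/4\le7\a^n/8.
\]
By \eqref{eq:loss}, $Q\ge\a^n/(1024\beta)$. Finally, $A_n(\a)\le\a^{n+1}/(\a-1)\le12\,\a^n/\beta$. Hence $Q\ge A_n(\a)/12288\ge2^{-14}A_n(\a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pattern}]
Let $\e\in(0,1)$. Put $\phi_k=1+\e/2$ for $k\in B$, $\phi_k=1-\e/2$ for the other $k\in\{0,\ldots,r-1\}$, and $\phi_r=0$. Given $q_0\in[0,1]$, define $q_1,\ldots,q_r$ by
\begin{equation}\label{eq:q}
\a q_k=\e+\a(1+\a)\e(q_0+\cdots+q_{k-1})+\phi_{k-1}-\phi_k.
\end{equation}
These numbers are nonnegative, and $q_r>0$. The sum $q_0+\cdots+q_r$ is continuous in $q_0$ and exceeds $1$ for $q_0=1$. For $q_0=0$, it tends to $1/\a<1$ as $\e\downarrow0$. So we can fix $\e$ and $q_0$ for which the sum equals $1$.

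Consider the model \eqref{eq:family} with $d=1$, $\PR(D=k)=q_k$, and $k_h$ as in Lemma~\ref{lm:cells} for $n=1$. Here $\bar D=r$, and for integer $x$,
\[
g_1(x)=G_0(r)+I_{\{x<r\}}+(1+\a)\e(x-r)^+.
\]
Consequently, for integer $k\ge1$,
\[
G_1(r+k)-G_1(r+k-1)=\e+\a(1+\a)\e\,\PR(D<k)-\a\,\PR(D=k).
\]
These differences are positive for $k>r$. By \eqref{eq:q}, $G_1(r+k)=G_1(2r)+\phi_k$ for $0\le k\le r$. For integer $x<r$, Lemma~\ref{lm:cells} gives $G_1(x)>1+G_1(r)>1+G_1(2r)$. By concavity on cells, $2r$ is the unique minimizer of $G_1$. Since $K=1$, and $\phi_k>1$ for $k\in B$ while $\phi_k<1$ otherwise, the optimal actions are as stated.
\end{proof}

\end{document}
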